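\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\mathrm d}
\newcommand{\wh}[1]{\widehat{\bm{#1}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{example}{Example}

\title{Optimal Estimation and Inference for Cell Type Deconvolution under Arbitrary Cross-Platform Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cell type deconvolution combines bulk expression data with a reference measured on another platform, and each gene is scaled differently on the two platforms. Xie, Gui and Wang characterized when the proportions are identifiable under arbitrary scaling ratios. Their estimation and inference require the ratios to be independent of expression, and they left the general case open. We give a solution for arbitrary bounded positive ratios. For a proportion matrix of any rank, we measure identifiability by a number $\kappa$ and show that the minimax error from $G$ genes has order $\min\{1,1/(\kappa\sqrt G)\}$. An eigenvector estimator attains this rate with as few as two target and three reference individuals, under unknown heteroscedastic noise and sparse gene-gene dependence. With two target and two reference individuals, no estimator is uniformly consistent, even if $\kappa$ stays bounded away from zero. We also give asymptotically valid confidence intervals for individual proportions and for downstream regression coefficients, including cohorts with more individuals than genes.
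\end{abstract}

\section{Introduction}

A study that borrows measurements from an external source inherits the technical differences between the two sources. Cell type deconvolution is a prominent case. The bulk expression of $G$ genes in target individual $i$ follows
\[
\bm y_i=\gamma_i\bm\Lambda\bm U\bm p_i+\bm\epsilon_i,\qquad i=1,\dots,N,
\]
where $\bm p_i$ holds the proportions of $K$ cell types and $\gamma_i$ reflects sequencing depth. The expression matrix $\bm U$ is seen only through $M$ noisy reference individuals. The diagonal matrix $\bm\Lambda$ holds one unknown cross-platform ratio $\lambda_g$ for each gene.

\citet{xie} proved that, if $\bm P=(\bm p_1,\dots,\bm p_N)$ has rank $K$, identifiability under arbitrary $\bm\Lambda$ is equivalent to a rank condition on $\bm U$. Their estimator, MEAD, is consistent and asymptotically normal under the further assumption that the $\lambda_g$ are i.i.d.\ and unrelated to $\bm U$. They pose the removal of this assumption as a problem for future research. Three difficulties stand in the way.

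First, identifiability concerns exact means, whereas every new gene brings $K+1$ new parameters. With few individuals, neither $\bm\Lambda$ nor $\bm U$ can be estimated consistently. This is an incidental parameter problem \citep{neyman}, and it is not evident that identifiable proportions can be estimated at all.

Second, existing guarantees do not cover this combination of unknowns. The confidence intervals of \citet{cai} and the accuracy bounds of \citet{naveh} take the mean expression profiles as known. Platform effects are adjusted for by \citet{jew} and \citet{cable}, and by \citet{guo} with matched benchmark data, but we know of no consistency theorem for these methods under arbitrary ratios. In signal processing the model is called blind gain calibration \citep{balzano,li15a}. There, two signals suffice for generic identifiability when $G\ge2K$ \citep{li15b}, and stable algorithms are available \citep{ling,li17}, but the matrix $\bm U$ is known.

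Third, all target individuals share the reference error. \citet{xie} show that a downstream regression may ignore estimation error if $N=o(G)$, or if $N=o(G^2)$ and the global null holds. They note that the variance is hard to estimate in the remaining cases.

Our main contribution, Theorem~\ref{thm:rate}, strengthens their identifiability and consistency theorems to a sharp rate of estimation under arbitrary ratios. It does not require $\rank(\bm P)=K$ or $N\ge K$. For fixed $N\ge2$ and $M\ge3$, uniformly consistent estimation is possible if and only if $\kappa\sqrt G\to\infty$, where $\kappa$ is the identifiability modulus defined below. The conclusion fails for $N=M=2$, so identifiability alone does not imply estimability.

A second contribution is inference without a distributional assumption on the ratios. Theorem~\ref{thm:single} gives confidence intervals for each proportion, including proportions equal to zero. Theorem~\ref{thm:multi} gives a variance correction for downstream regression that covers $N/G\not\to0$.

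The estimator combines two established ideas. Removing a multiplicative nuisance parameter by cross-multiplication is known as quasi-differencing for panel data \citep{chamberlain,wooldridge} and as the direct linear transformation in computer vision \citep{hartley}. Using replicates to estimate polynomials in a mismeasured regressor is standard in errors-in-variables models \citep{hausman}. What makes the combination work is that, with three replicates, the resulting moment equations retain all identifying information, whatever the positive ratios are.

\section{Model Setup and Identification}

Let $K\ge2$ and $N\ge2$. The rows $\bm\mu_g\in\R^K$ of $\bm U$ are nonnegative and nonzero. Put $\bm\beta_i=\gamma_i\bm p_i$ and $\bm B=(\bm\beta_1,\dots,\bm\beta_N)$. We use the general model of \citet{xie}:
\begin{equation}\label{eq:model}
\begin{aligned}
&\text{Target data:}& y_{ig}&=\lambda_g\bm\mu_g^\top\bm\beta_i+\epsilon_{ig},&& i=1,\dots,N,\\
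&\text{Reference data:}& \bm z_{jg}&=\gamma_j^{\rm r}\bm\mu_g+\bm\epsilon^{\rm r}_{jg},&& j=1,\dots,M.
\end{aligned}
\end{equation}
The errors include biological variation. All parameters are fixed and unknown.

We write $|\cdot|$ for the Euclidean or Frobenius norm. For a tuple $\bm X=(\bm X_1,\dots,\bm X_N)$, such as the columns of a $K\times N$ matrix, we use the averaged norm $\|\bm X\|^2=N^{-1}\sum_i|\bm X_i|^2$ and its inner product. Arrays indexed by pairs of individuals are averaged with $N^{-2}$. Adjoints, marked by $*$, refer to these inner products.

\subsection{Assumptions}

\begin{assumption}[Independent individuals]\label{a:ind}
The error arrays of the $N+M$ individuals have mean zero and are mutually independent.
\end{assumption}

\begin{assumption}[Bounds]\label{a:mom}
For constants $L\ge1$ and $\delta\in(0,1]$, and all $i,j,g$,
\[
0<\lambda_g\le L,\qquad \gamma_i,\gamma_j^{\rm r}\in[1/L,L],\qquad
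\E|y_{ig}|^{2+\delta}\le L^{2+\delta},\qquad \E|\bm z_{jg}|^{2+\delta}\le L^{2+\delta}.
\]
\end{assumption}

\begin{assumption}[Sparse dependence]\label{a:dep}
There are a graph $\mathcal G$ on the genes, with degrees at most $s$, and a set of genes $\mathcal V$, with $|\mathcal V^c|\le\sqrt G$, such that the data on two disjoint subsets of $\mathcal V$ are independent whenever no edge joins the subsets.
\end{assumption}

\begin{remark}
The dependence model is that of \citet{xie}, who assume $4+\delta$ moments. Here $\lambda_g$ may depend in any way on $\bm U$ and on the error distributions. We impose no normalization on $\bm U$ or $\bm\Lambda$, since overall scales do not affect $\bm P$.
\end{remark}

\subsection{A measure of identifiability}

We call $\bm P$ identifiable if $\bm\Lambda'\bm U\bm B'=\bm\Lambda\bm U\bm B$ implies $\bm P'=\bm P$, for all positive diagonal $\bm\Lambda'$ and all nonnegative $\bm B'$ with nonzero columns.

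\begin{definition}[Identifiability modulus]
For $\bm C=(\bm c_1,\dots,\bm c_N)\in\R^{K\times N}$, let
\[
\mathcal Q(\bm C)=\frac1{GN^2}\sum_{g}\lambda_g\sum_{i,l}
\big\{(\bm\mu_g^\top\bm\beta_i)(\bm\mu_g^\top\bm c_l)-(\bm\mu_g^\top\bm\beta_l)(\bm\mu_g^\top\bm c_i)\big\}^2 .
\]
The modulus is $\kappa=\min\{\mathcal Q(\bm C):\|\bm C\|=1,\ \bm C\perp\bm B\}$.
\end{definition}

\begin{proposition}\label{prop:id}
Let $\bm P$ have any rank.
\begin{enumerate}
\item[a.] If $\kappa>0$, then $\bm P$ is identifiable. The converse holds when all $p_{ik}>0$.
\item[b.] Let $\omega$ be the minimum of $G^{-1}\sum_g\lambda_g(\bm\mu_g^\top\bm Q\bm\mu_g)^2$ over symmetric $\bm Q$ with $|\bm Q|=1$. Then $\kappa\ge\omega\,d(\bm B)$, where $d(\bm B)=(|\bm B|^2-|\bm B|_{\rm op}^2)/N$.
\end{enumerate}
\end{proposition}

Part (a) is a form of the linear rank test from blind calibration \citep{balzano,li15b}. For positive $\bm P$ of rank $K$, it shows that $\kappa>0$ is equivalent to the condition in Theorem 1 of \citet{xie}: $\rank(\bm U)=K$, and $\sum_m\rank(\bm U_{I_m})>K$ for every partition $\{I_m\}$ of the genes into at least two blocks. By part (b), two individuals with different compositions suffice once the matrices $\bm\mu_g\bm\mu_g^\top$ span the symmetric matrices.

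\begin{example}[informative ratios]
Let $K=2$. Split the genes equally among the profiles $(1,0)$, $(0,1)$, $(1,1)$, with ratios $3/2$, $3/4$, $3/4$. The population version of MEAD with equal weights is $(\bm U^\top\bm U)^{-1}\bm U^\top\bm\Lambda\bm U\bm\beta_i$. After normalization, it maps the composition $(1/2,1/2)$ to $(5/7,2/7)$, however large $G$ is. Yet $\omega$ is a positive constant, so the estimator below has error of order $G^{-1/2}$ for any fixed pair of distinct compositions.
\end{example}

\section{Model Estimation}

\subsection{Eliminating the scaling ratios}

Suppose $M\ge3$. Let $\mathbb S$ be the space of symmetric three-way tensors on $\R^K$. For $\bm Z\in\mathbb S$ and $\bm c\in\R^K$, write $\bm Z\bm c$ for the symmetric matrix obtained by contracting one index. Define
\[
\bm R_g=\frac{1}{M(M-1)(M-2)}\sum_{j,j',j''\text{ distinct}}\bm z_{jg}\otimes\bm z_{j'g}\otimes\bm z_{j''g},\qquad
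\bm t_{ig}=y_{ig}\bm R_g,\qquad \wh T_i=\frac1G\sum_g\bm t_{ig}.
\]
By independence, $\E\bm R_g=\bar\gamma\bm\mu_g^{\otimes3}$, where $\bar\gamma\in[L^{-3},L^3]$ is common to all genes. Hence
\begin{equation}\label{eq:T}
\bm T_i:=\E\wh T_i=\cS\bm\beta_i,\qquad
\cS\bm v:=\frac{\bar\gamma}G\sum_g\lambda_g(\bm\mu_g^\top\bm v)\,\bm\mu_g^{\otimes3}.
\end{equation}
In particular, $\bm T_i\bm\beta_l=\bm T_l\bm\beta_i$ whatever $\bm\Lambda$ is. We solve the empirical version of these equations by least squares. For $\bm X\in\mathbb S^N$, put
\[
(\cA_{\bm X}\bm C)_{il}=\bm X_i\bm c_l-\bm X_l\bm c_i,\qquad \bm H(\bm X)=\cA_{\bm X}^*\cA_{\bm X}.
\]
Let $\wh C=(\wh c_1,\dots,\wh c_N)$, with $\|\wh C\|=1$, be an eigenvector of $\bm H(\wh T)$ for its smallest eigenvalue $\widehat\nu$. Call individual $i$ \emph{regular} if $|\bm 1^\top\wh c_i|\ge\max\{1/\log G,\,|\wh c_i|/2\}$, and set
\begin{equation}\label{eq:est}
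\wh p_i=\wh c_i/\bm 1^\top\wh c_i\ \text{ if $i$ is regular},\qquad \wh p_i=\bm 1/K\ \text{ otherwise}.
\end{equation}
The second case only guards against a small denominator. The sign of $\wh C$ is irrelevant.

\subsection{The optimal rate}

Let $\mathcal P(\kappa_0)$ be the class of models \eqref{eq:model} that satisfy Assumptions~\ref{a:ind}--\ref{a:dep} and have $\kappa\ge\kappa_0>0$. Its minimax risk is
\[
\mathcal R(\kappa_0)=\inf_{\widetilde{\bm P}}\sup_{\mathcal P(\kappa_0)}\E\|\widetilde{\bm P}-\bm P\|^2,
\]
where the infimum is over all estimators.

\begin{theorem}\label{thm:rate}
In parts (b) and (c), let $L$ exceed a constant that depends only on $K$.
\begin{enumerate}
\item[a.] There is $C=C(K,L,s)$ such that, for all $N\ge2$, $M\ge3$, $G\ge2$ and $\kappa_0>0$,
\[
\sup_{\mathcal P(\kappa_0)}\E\|\wh P-\bm P\|^2\le C\min\Big\{1,\frac1{\kappa_0^2G}\Big\}.
\]
\item[b.] There is $c=c(K,M,N)>0$ such that, for all $G\ge K^2$ and $\kappa_0\le c$,
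\[
\mathcal R(\kappa_0)\ge c\min\Big\{1,\frac1{\kappa_0^2G}\Big\}.
\]
If $K\ge3$, then $c$ can be chosen independently of $N$.
\item[c.] If $N=M=2$, there is $\kappa_0=\kappa_0(K)>0$ with $\liminf_{G\to\infty}\mathcal R(\kappa_0)>0$.
\end{enumerate}
\end{theorem}

The estimator does not use $\kappa_0$, $L$ or $\mathcal G$. Projecting each $\wh p_i$ onto the simplex can only reduce its error.

\begin{remark}
For fixed $N$, the proof of (b) uses independent standard normal errors, ratios in $[1/2,1]$, a well-conditioned $\bm U$, and $\rank(\bm P)=\min(N,K)$. The lower bound therefore also holds in the full-rank setting of \citet{xie}, without any collinearity between cell types. Up to a change of basis, the hard instances are perturbations of their perfect marker gene example.
\end{remark}

\section{Statistical Inference for a Single Target Individual}

From now on $K,L,\delta,s,\kappa_0$ are fixed, $G\to\infty$, and $|\mathcal V^c|=o(\sqrt G)$. The numbers $N\ge2$ and $M\ge3$ may stay fixed or vary with $G$ in any way.

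We estimate variances by the infinitesimal jackknife over genes. The derivative of $\wh C$ in the direction $\bm t_g=(\bm t_{1g},\dots,\bm t_{Ng})$ is
\begin{equation}\label{eq:jack}
\dot{\bm C}_g=-\{\bm H(\wh T)-\widehat\nu\bm I\}^{+}\big(\cA_{\wh T}^*\cA_{\bm t_g}+\cA_{\bm t_g}^*\cA_{\wh T}\big)\wh C,
\end{equation}
where $+$ denotes the pseudoinverse. Let $\wh J_i=(\bm I-\wh p_i\bm 1^\top)/\bm 1^\top\wh c_i$ for regular $i$, and $\wh J_i=\bm 0$ otherwise. Put $\wh\psi_{ig}=\wh J_i(\dot{\bm C}_g)_i$. For coefficients $\bm a=(\bm a_1,\dots,\bm a_N)$, define
\begin{equation}\label{eq:var}
\widehat\psi_g(\bm a)=\sum_i\bm a_i^\top\wh\psi_{ig},\qquad
\widehat\sigma^2(\bm a)=\max\Big\{0,\ \frac1G\sum_{g\sim g'}\widehat\psi_g(\bm a)\widehat\psi_{g'}(\bm a)\Big\}.
\end{equation}
The last sum runs over ordered pairs that are equal or adjacent in $\mathcal G$, which we now take as known. Write $\widehat\sigma_{ik}$ for $\widehat\sigma(\bm a)$ when $\sum_l\bm a_l^\top\bm p_l$ is the coordinate $p_{ik}$.

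\begin{assumption}[Nondegenerate noise]\label{a:var}
For the individual $i$ of interest, there is a constant $c_0>0$ such that
$\Var\big(G^{-1/2}\sum_g\epsilon_{ig}\langle\bm W,\bm R_g\rangle\big)\ge c_0|\bm W|^2$ for all $\bm W\in\mathbb S$.
\end{assumption}

This plays the role of Assumption 6 in \citet{xie}. It holds, for example, if the genes are independent, $M$ is fixed, and $\Var(\epsilon_{ig})$ and the eigenvalues of $\Cov(\bm z_{jg})$ are bounded below. To see this, expand $\bm R_g$ into uncorrelated terms and keep the products of three reference errors.

\begin{theorem}\label{thm:single}
Under Assumptions~\ref{a:ind}--\ref{a:var} and $\kappa\ge\kappa_0$, for each $k$,
\[
\frac{\sqrt G\,(\widehat p_{ik}-p_{ik})}{\widehat\sigma_{ik}}\overset{d}{\to}\mathcal N(0,1).
\]
Moreover, $\widehat\sigma_{ik}$ is bounded away from $0$ and $\infty$ in probability, and $\E\widehat p_{ik}-p_{ik}=O(1/G)$.
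\end{theorem}

The theorem allows $p_{ik}=0$, because \eqref{eq:est} does not enforce nonnegativity. \citet{cai} make the same observation for least squares.

\section{Statistical Inference across Multiple Individuals}

We now treat the proportions as random. Let a superscript $0$ select the first $K-1$ coordinates. Consider the regression
\[
\E\bm p_i^0=\bm h(\bm b_0+\bm A_0^\top\bm f_i)=\bm h(\bm F_i^\top\bm\theta_0),
\]
where the covariates are fixed with $\sum_i\bm f_i=\bm 0$, $\bm F_i=(1,\bm f_i^\top)^\top\otimes\bm I_{K-1}$, and $\bm\theta_0=\operatorname{vec}(\bm b_0,\bm A_0^\top)$ is a fixed vector. Let $\wh\theta$ solve
\begin{equation}\label{eq:glm}
\frac1N\sum_i\bm F_i\{\wh p_i^{\,0}-\bm h(\bm F_i^\top\bm\theta)\}=\bm 0,
\end{equation}
and put $\bm D(\bm\theta)=N^{-1}\sum_i\bm F_i\dot{\bm h}(\bm F_i^\top\bm\theta)\bm F_i^\top$, where $\dot{\bm h}$ is the Jacobian of $\bm h$.

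\begin{assumption}[Random proportions]\label{a:glm}\leavevmode
\begin{enumerate}
\item[a.] The $\bm\beta_i$ are independent, and $\bm B$ is independent of the reference data. Given $\bm B$, Assumptions~\ref{a:ind}--\ref{a:dep} hold with nonrandom $\bm U,\bm\Lambda,\mathcal G,\mathcal V$. Also $\mathbb P(\kappa\ge\kappa_0)\to1$.
\item[b.] The link $\bm h$ is twice continuously differentiable, $|\bm f_i|\le L$, and \eqref{eq:glm} has at most one root. The singular values of $\bm D(\bm\theta_0)$ and of $N^{-1}\sum_i\bm F_i\Cov(\bm p_i^0)\bm F_i^\top$ are at least $1/L$.
\end{enumerate}
\end{assumption}

By Proposition~\ref{prop:id}b, the condition on $\kappa$ holds for some $\kappa_0$ if $\omega$ and the second largest eigenvalue of $N^{-1}\sum_i\E\bm\beta_i\bm\beta_i^\top$ are bounded below.

Fix a contrast $\bm u\ne\bm 0$. Let $\wh a_i\in\R^K$ have last coordinate zero and $\wh a_i^{\,0}=N^{-1}\bm F_i^\top\bm D(\wh\theta)^{-\top}\bm u$. The usual sandwich variance and our corrected variance are
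\[
\widehat v=\sum_i\big[(\wh a_i^{\,0})^\top\{\wh p_i^{\,0}-\bm h(\bm F_i^\top\wh\theta)\}\big]^2,\qquad
\widehat V=\widehat v+\frac{\widehat\sigma^2(\wh a)}G .
\]

\begin{theorem}\label{thm:multi}
Under Assumption~\ref{a:glm}, as $N,G\to\infty$,
\[
\widehat V^{-1/2}\,\bm u^\top(\wh\theta-\bm\theta_0)\overset{d}{\to}\mathcal N(0,1)
\]
in each of the following cases:
\begin{enumerate}
\item[(i)] $N=O(G)$;
\item[(ii)] $N/G$ is unrestricted, and $\widehat\sigma(\wh a)$ is bounded away from zero in probability;
\item[(iii)] $N=o(G^2)$, $\bm A_0=\bm 0$, the $\bm p_i$ have a common covariance, and $\bm u$ does not involve the intercept.
\end{enumerate}
Without any of (i)--(iii), the Wald interval with variance $\widehat V+\eta/G$ has at least nominal asymptotic coverage, for every fixed $\eta>0$.
\end{theorem}

The proof shows that the correction is $o_p(\widehat v)$ when $N=o(G)$ and in case (iii). Thus the two regimes in which \citet{xie} justify the naive analysis persist, for our estimator, under arbitrary ratios. In case (ii) with $N/G\to\infty$, the correction dominates, and the coverage of the naive interval tends to zero.

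\section{Discussion}

Arbitrary bounded scaling ratios are compatible with root-$G$ estimation and valid inference. The price is a second target individual, since a single one gives $\mathcal Q\equiv0$, and in general a third reference individual. Fixed positive gene weights need no separate theory: multiplying $y_{ig}$ by $w_g$ gives the same model with ratio $w_g\lambda_g$.

Several questions remain. Our standard errors need a known graph of bounded degree that contains the dependent pairs in $\mathcal V$, and we do not analyze its estimation. The confidence intervals, unlike Theorem~\ref{thm:rate}, require $\kappa$ to stay bounded below. We have not settled the case of two references with more than two targets, or the sharp dependence on $N$ when $K=2$. Finally, we establish optimal rates and not optimal constants, and we report no numerical experiments. When the ratios really are non-informative, MEAD may have smaller variance, and it applies to a single target individual.

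\newpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}\large\bf SUPPLEMENTARY MATERIALS\end{center}

\section{Proofs}

Write $\bm b=\bm B/\|\bm B\|$, with columns $\bm b_i$ for $1\le i\le N$, and $\pi(\bm x)=\bm x/\bm 1^\top\bm x$. The standard basis vectors are $\bm e_k$. For a matrix $\bm C$, let $\bm q_{il}$ be the symmetric part of $\bm\beta_i\bm c_l^\top-\bm\beta_l\bm c_i^\top$. Then
\begin{equation}\label{eq:Q}
\mathcal Q(\bm C)=\frac1{GN^2}\sum_{g,i,l}\lambda_g(\bm\mu_g^\top\bm q_{il}\bm\mu_g)^2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:id}}

(a) Adding a multiple of $\bm B$ to $\bm C$ leaves $\mathcal Q(\bm C)$ unchanged. If $\bm\Lambda'\bm U\bm B'=\bm\Lambda\bm U\bm B$, then $\mathcal Q(\bm B')=0$. When $\kappa>0$, this makes $\bm B'$ a multiple of $\bm B$, so $\bm P'=\bm P$.

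Conversely, let all $p_{ik}>0$, and suppose $\mathcal Q(\bm C)=0$ with $\bm 0\ne\bm C\perp\bm B$. Each $\bm B^\top\bm\mu_g$ has positive entries, so $\bm C^\top\bm\mu_g=d_g\bm B^\top\bm\mu_g$ for some scalar $d_g$. For small $t>0$, the parameters $\bm B'=\bm B+t\bm C$ and $\lambda_g'=\lambda_g/(1+td_g)$ are positive and give the same means. If $\bm P'=\bm P$, then $\bm c_i=\alpha_i\bm\beta_i$ for scalars $\alpha_i$. This forces $\alpha_i=d_1$ for every $i$, which contradicts $\bm 0\ne\bm C\perp\bm B$.

(b) Expanding the squares gives
\[
\sum_{i,l}|\bm q_{il}|^2=|\bm B|^2|\bm C|^2+|\bm B^\top\bm C|^2-|\bm B\bm C^\top|^2-(\operatorname{tr}\bm B^\top\bm C)^2 .
\]
Since $|\bm B\bm C^\top|\le|\bm B|_{\rm op}|\bm C|$, we obtain
\begin{equation}\label{eq:q}
\|\bm q\|^2\ge d(\bm B)\qquad\text{whenever }\|\bm C\|=1,\ \bm C\perp\bm B .
\end{equation}
Now apply \eqref{eq:Q}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}a}

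In this subsection, the constants in $\lesssim$ depend only on $K,L,s$.

\begin{lemma}\label{lem:sum}
Let $2\le m\le3$. If $\zeta_g$ is a centered function of the data on gene $g$, with $\E|\zeta_g|^m\le\tau^m$, then $(\E|\sum_g\zeta_g|^m)^{1/m}\lesssim\tau\sqrt G$.
\end{lemma}

\begin{proof}
Color $\mathcal G$ properly with $s+1$ colors. The variables in $\mathcal V$ of one color are mutually independent, so the Marcinkiewicz--Zygmund inequality bounds the $L^m$ norm of their sum by a multiple of $\tau\sqrt G$. The genes in $\mathcal V^c$ contribute at most $\tau|\mathcal V^c|$.
\end{proof}

By independence across individuals, $(\E|\bm t_{ig}|^{2+\delta})^{1/(2+\delta)}\le L^4$. Put
\[
\varepsilon=\|\wh T-\bm T\|,\qquad \varepsilon_i=|\wh T_i-\bm T_i|+\varepsilon.
\]
Lemma~\ref{lem:sum}, applied coordinatewise, and Jensen's inequality give
\begin{equation}\label{eq:eps}
\E\varepsilon_i^{2+\delta}\lesssim G^{-1-\delta/2}\qquad\text{for every }i.
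\end{equation}
We also have $|\bm\mu_g|\le L^2$. Hence $\cS$ and all $\bm T_i$ have bounded norms. The triangle inequality gives
\begin{equation}\label{eq:A}
\|\cA_{\bm X}\bm C\|\le2\|\bm X\|\,\|\bm C\|.
\end{equation}

The next lemma shows that the moment equations lose no identifying information.

\begin{lemma}\label{lem:gap}
Let $\kappa\ge\kappa_0$ and $\varsigma=\kappa_0/(2L^4)$. Then $\cA_{\bm T}\bm B=\bm 0$, and $\|\cA_{\bm T}\bm C\|\ge\varsigma\|\bm C\|$ for all $\bm C\perp\bm B$.
\end{lemma}

\begin{proof}
By \eqref{eq:T},
\[
(\cA_{\bm T}\bm C)_{il}=\frac{\bar\gamma}G\sum_g\lambda_g(\bm\mu_g^\top\bm q_{il}\bm\mu_g)\,\bm\mu_g\bm\mu_g^\top .
\]
This vanishes at $\bm C=\bm B$. For $\bm C\perp\bm B$, pair it with $\bm q$ and use \eqref{eq:Q}:
\[
\langle\cA_{\bm T}\bm C,\bm q\rangle=\bar\gamma\,\mathcal Q(\bm C)\ge L^{-3}\kappa_0\|\bm C\|^2.
\]
The claim follows from Cauchy--Schwarz and $\|\bm q\|\le2\|\bm B\|\|\bm C\|\le2L\|\bm C\|$.
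\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}a]
The matrix $\wh C$ minimizes $\|\cA_{\wh T}\bm C\|$ on the unit sphere. By \eqref{eq:A},
\[
\|\cA_{\bm T}\wh C\|\le\|\cA_{\wh T}\wh C\|+2\varepsilon\le\|\cA_{\wh T}\bm b\|+2\varepsilon\le4\varepsilon .
\]
So the component of $\wh C$ orthogonal to $\bm b$ has norm at most $4\varepsilon/\varsigma$. Choosing the sign with $\langle\wh C,\bm b\rangle\ge0$ gives $\|\wh C-\bm b\|\le4\sqrt2\,\varepsilon/\varsigma$.

We always have $|\wh p_i-\bm p_i|\le3$ and $\kappa\lesssim1$. We may therefore assume $\log G\ge2L^2$. Note that $\bm 1^\top\bm b_i\ge\max\{L^{-2},|\bm b_i|\}$. If $|\wh c_i-\bm b_i|\le1/(4\sqrt KL^2)$, then
\[
\bm 1^\top\wh c_i\ge\tfrac34\bm 1^\top\bm b_i,\qquad |\wh c_i|\le\tfrac54\bm 1^\top\bm b_i .
\]
In this case $i$ is regular, and $|\wh p_i-\bm p_i|=|\pi(\wh c_i)-\pi(\bm b_i)|\lesssim|\wh c_i-\bm b_i|$. In the other case, $|\wh p_i-\bm p_i|\le3\lesssim|\wh c_i-\bm b_i|$. Thus $\|\wh P-\bm P\|\lesssim\min\{1,\varepsilon/\kappa_0\}$, and \eqref{eq:eps} completes the proof.
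\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}b}

We use Le Cam's method with two priors \citep[see][Chapter 2]{tsybakov}. Suppose that the priors have proportion matrices $\bm P_0$ and $\bm P_t$, and marginal data densities $f_0$ and $f_t$. Integrating $\|\widetilde{\bm P}-\bm P_0\|^2+\|\widetilde{\bm P}-\bm P_t\|^2\ge\frac12\|\bm P_t-\bm P_0\|^2$ against $\min(f_0,f_t)$ shows that one of the two average risks is at least
\begin{equation}\label{eq:lecam}
\tfrac14\|\bm P_t-\bm P_0\|^2\{1-\mathrm{TV}(f_0,f_t)\}.
\end{equation}

\begin{lemma}\label{lem:hell}
Let $\varphi_{\bm v}$ be the density of $\frac12\mathcal N(\bm v,\bm I)+\frac12\mathcal N(-\bm v,\bm I)$ in any dimension. If $|\bm v|,|\bm v'|\le\varrho\le1$, then
$\int(\sqrt{\varphi_{\bm v}}-\sqrt{\varphi_{\bm v'}})^2\le\frac52\varrho^2|\bm v-\bm v'|^2$.
\end{lemma}

\begin{proof}
The score at $\bm v$ in direction $\bm u$ is $(\bm u^\top\bm x)\tanh(\bm v^\top\bm x)-\bm u^\top\bm v$. Its variance is at most $\E(\bm u^\top\bm x)^2(\bm v^\top\bm x)^2$. For $|\bm v|\le1$, every unit projection of $\bm x$ has fourth moment at most $10$, so this variance is at most $10|\bm u|^2|\bm v|^2$. The derivative of $\sqrt{\varphi_{\bm v}}$ therefore has squared $L^2$ norm at most $\frac52|\bm u|^2|\bm v|^2$. Integrate along the segment from $\bm v$ to $\bm v'$.
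\end{proof}

We give two constructions. Both use independent standard normal errors and $\gamma_j^{\rm r}=1$. The prior draws independent uniform signs $\xi_g$. The genes are split as evenly as possible into at most $K^2$ classes, so each class has at least $G/(2K^2)$ genes. The parameters $\rho>0$ and $t\ge0$ are smaller than suitable constants.

Let $\bm x_k=\bm e_k+\bm 1$ and $\bm n_k=\bm e_k-\bm 1/(K+1)$. These are dual bases: $\bm x_k^\top\bm n_l=1\{k=l\}$. Starting from $\bm\beta_i$ in the open simplex, both constructions take
\[
\bm\beta_i(t)=\bm\beta_i+t(\bm x_1^\top\bm\beta_i)\bm n,\qquad\bm n\in\{\bm n_1,\bm n_K\},
\]
and we write $\bm B_t$ for the resulting matrix. Then
\[
\bm p_i(t)-\bm p_i(0)=t\,\frac{\bm x_1^\top\bm\beta_i}{\bm 1^\top\bm\beta_i(t)}\Big(\bm n-\frac{\bm\beta_i}{K+1}\Big).
\]
The vector in parentheses has an entry below $-1/(K+1)$. Hence $\|\bm P_t-\bm P_0\|\gtrsim t$.

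\textbf{Part I: any $K\ge2$, with constants depending on $K,M,N$.}
Fix $\bm B_0$ of rank $\min(N,K)$, and take $\bm n=\bm n_1$. Then $\bm x_k^\top\bm\beta_i(t)=d_k\bm x_k^\top\bm\beta_i$, where $d_1=1+t$ and $d_k=1$ for $k>1$. Index the classes by pairs $(k,l)$. For $g$ in class $(k,l)$, set
\[
\lambda_g=1/d_k,\qquad \bm\mu_g=\bm x_k+1\{k\ne l\}\,\xi_g\rho\,\bm x_l .
\]
The target means, given the signs, are
\[
\bm x_k^\top\bm\beta_i+1\{k\ne l\}\,\xi_g\rho\,(d_l/d_k)\,\bm x_l^\top\bm\beta_i.
\]
For symmetric $\bm Q$, write $Q_{kl}=\bm x_k^\top\bm Q\bm x_l$. The value of $\bm\mu_g^\top\bm Q\bm\mu_g$ is $Q_{kk}$ in class $(k,k)$, and $Q_{kk}+2\xi_g\rho Q_{kl}+\rho^2Q_{ll}$ in class $(k,l)$ with $k\ne l$. Thus $\omega\gtrsim\rho^2$ for every choice of signs. Proposition~\ref{prop:id}b gives $\kappa\gtrsim\rho^2$. The classes $(k,k)$ also keep the eigenvalues of $\bm U^\top\bm U/G$ bounded below.

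\textbf{Part II: $K\ge3$, with constants depending on $K,M$.}
Take $\bm n=\bm n_K$. Choose two distinct points of the open simplex whose span excludes $\bm n$. Use one for $\lfloor N/2\rfloor$ columns of $\bm B_0$ and the other for the rest. Then $d(\bm B_t)\gtrsim1$ uniformly in $N$. Choose $\bm w$ orthogonal to both points with $\bm w^\top\bm n=1$, and put $\bm w_t=\bm w-t\bm x_1$. Direct calculation gives
\[
\bm w_t^\top\bm\beta_i(t)=0,\qquad \bm x_k^\top\bm\beta_i(t)=\bm x_k^\top\bm\beta_i\quad(k<K).
\]
Let $\lambda_g=1$. For each $\bm x=\bm x_k+\bm x_l$ with $k\le l<K$, form one class with $\bm\mu_g=\bm x$ and one with $\bm\mu_g=\bm x+\xi_g\rho\bm w_t$. The target means depend on neither $t$ nor the signs.

Every matrix $\bm Q=\bm q_{il}$ formed from $\bm B_t$ satisfies $\bm w_t^\top\bm Q\bm w_t=0$. Its values on the two classes are therefore $\bm x^\top\bm Q\bm x$ and $\bm x^\top\bm Q\bm x+2\xi_g\rho\,\bm x^\top\bm Q\bm w_t$. Since $\bm x_1,\dots,\bm x_{K-1},\bm w_t$ form a basis, we get $G^{-1}\sum_g(\bm\mu_g^\top\bm Q\bm\mu_g)^2\gtrsim\rho^2|\bm Q|^2$. By \eqref{eq:Q} and \eqref{eq:q}, again $\kappa\gtrsim\rho^2$ for every choice of signs.

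\textbf{Conclusion.}
In either construction, take $\rho^2$ to be a large enough constant multiple of $\kappa_0$. For small $\kappa_0$ and $t$, both priors are then supported on $\mathcal P(\kappa_0)$.

Marginally, the genes are independent. The data on gene $g$ have density $\varphi_{\bm v_g(t)}$, shifted by a vector that does not depend on $t$, where
\[
|\bm v_g(t)|\lesssim\rho,\qquad|\bm v_g(t)-\bm v_g(0)|\lesssim\rho t.
\]
Squared Hellinger distance is subadditive over products, so Lemma~\ref{lem:hell} gives $\mathrm{TV}(f_0,f_t)^2\lesssim G\rho^4t^2\lesssim G\kappa_0^2t^2$. Take $t$ to be a small multiple of $\min\{1,1/(\kappa_0\sqrt G)\}$ and apply \eqref{eq:lecam}. \qed

\subsection{Proof of Theorem~\ref{thm:rate}c}

We construct two priors with different proportions and exactly the same law of the data.

Fix a finite subset $\mathcal X$ of the open simplex on which no nonzero cubic form vanishes identically. Then the tensors $\bm x^{\otimes3}$, $\bm x\in\mathcal X$, span $\mathbb S$. No nonzero quadratic form vanishes on $\mathcal X$ either, as multiplication by $\bm 1^\top\bm x$ shows. Let $S=|\mathcal X|^{-1}\sum_{\bm x}\bm x^{\otimes3}$, viewed as a trilinear form. Fix distinct $\bm\beta_1,\bm\beta_2$ in the open simplex.

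The system $S(\bm\beta_1,\bm c_2,\cdot)=S(\bm\beta_2,\bm c_1,\cdot)$ has $K$ equations in $2K$ unknowns. As $K\ge2$, it has a solution $\bm C$ that is not a multiple of $\bm B$. Put $\bm\beta_i(t)=\bm\beta_i+t\bm c_i$, so that
\begin{equation}\label{eq:compat}
S(\bm\beta_1,\bm\beta_2(t),\cdot)=S(\bm\beta_2,\bm\beta_1(t),\cdot).
\end{equation}
For small $t>0$ we have $\bm P_t\ne\bm P_0$. Otherwise $\bm c_i=\alpha_i\bm\beta_i$, and $S(\bm\beta_1,\bm\beta_2,\cdot)\ne\bm 0$ would force $\alpha_1=\alpha_2$.

Complete $\bm\beta_1(t),\bm\beta_2(t)$ to a basis with vectors that do not depend on $t$. Define a symmetric trilinear form $S_t$ on triples of basis vectors by
\begin{equation}\label{eq:St}
S_t(\bm\beta_i(t),\cdot,\cdot)=S(\bm\beta_i,\cdot,\cdot),\qquad i=1,2,
\end{equation}
and by $S_t=S$ on triples that contain neither $\bm\beta_i(t)$. On triples that contain both, the two prescriptions agree by \eqref{eq:compat}. As $t\to0$, we have $S_t\to S$. We can therefore write $S_t=|\mathcal X|^{-1}\sum_{\bm x}\ell_t(\bm x)\bm x^{\otimes3}$, with $\ell_0=1$ and $\ell_t\to1$. Also put
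\[
r_t(\bm x)=\frac54\cdot\frac{(\bm x^\top\bm\beta_1)(\bm x^\top\bm\beta_2)}{(\bm x^\top\bm\beta_1(t))(\bm x^\top\bm\beta_2(t))}.
\]

Under prior $t$, independently for each gene, draw $\bm\mu_g=\bm x$ uniformly from $\mathcal X$, and set
\[
\lambda_g=\ell_t(\bm x)\pm\{r_t(\bm x)-\ell_t(\bm x)^2\}^{1/2}
\]
with a uniform sign. Given $\bm x$, the first two moments of $\lambda_g$ are $\ell_t(\bm x)$ and $r_t(\bm x)$. For small $t$, we have $\lambda_g\in[1/4,7/4]$ and $m_i:=\lambda_g\bm x^\top\bm\beta_i(t)\in(0,2)$. Given the parameters, draw all observations independently: $y_{ig}\in\{0,2\}$ with mean $m_i$, and $\bm z_{jg}\in\{\bm e_1,\dots,\bm e_K\}$ with mean $\bm x$.

The marginal law of $(y_{1g},y_{2g},\bm z_{1g},\bm z_{2g})$ is determined by
\[
\E[\bm x\bm x^\top],\qquad\E[m_1\bm x\bm x^\top],\qquad\E[m_2\bm x\bm x^\top],\qquad\E[m_1m_2\bm x\bm x^\top].
\]
None of these depends on $t$. For the middle two this is \eqref{eq:St}, and for the last it follows from the choice of $r_t$. Thus $f_t=f_0$.

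Fix a small $t>0$. With prior probability tending to one, each $\bm x\in\mathcal X$ is drawn at least $G/(2|\mathcal X|)$ times. On this event, Proposition~\ref{prop:id}b gives $\kappa\ge\kappa_0$ for a constant $\kappa_0>0$. We may restrict to estimators with columns in the simplex, whose loss is at most $2$. Then \eqref{eq:lecam} yields $\mathcal R(\kappa_0)\ge\frac14\|\bm P_t-\bm P_0\|^2-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

From here on, constants may depend on the fixed quantities in the assumptions, but not on $N$, $M$ or $G$. The three lemmas below assume Assumptions~\ref{a:ind}--\ref{a:dep}, $\kappa\ge\kappa_0$, and that $G$ is large. The first controls each column of the eigenvector uniformly in $N$. We write $\dd$ for a derivative.

\begin{lemma}\label{lem:smooth}
There is a constant $r>0$ such that the following holds on the ball $\|\bm X-\bm T\|<r$. The smallest eigenvalue $\nu(\bm X)$ of $\bm H(\bm X)$ is simple. Its unit eigenvector $\bm C(\bm X)$ with $\langle\bm C(\bm X),\bm b\rangle>0$ has columns $\bm c_i(\bm X)=\cL(\bm X)\bm X_i$, where $\cL(\bm X):\mathbb S\to\R^K$ is the linear map
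\begin{equation}\label{eq:L}
\cL(\bm X)\bm Z=\Big\{\frac1N\sum_l\bm X_l^*\bm X_l-\frac{\nu(\bm X)}2\bm I\Big\}^{-1}\frac1N\sum_l\bm X_l^*\{\bm Z\bm c_l(\bm X)\}.
\end{equation}
Here $\bm X_l^*$ is the adjoint of $\bm c\mapsto\bm X_l\bm c$. The map $\cL$ and its first two derivatives are bounded by constants.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:gap}, zero is a simple eigenvalue of $\bm H(\bm T)$, and the other eigenvalues are at least $\varsigma^2$. By \eqref{eq:A}, $\bm H$ is a bounded quadratic map. For small $r$, therefore, $\|\bm H(\bm X)-\bm H(\bm T)\|_{\rm op}\le\varsigma^2/4$ on the ball. The spectral projector
\[
\bm\Pi(\bm X)=\frac1{2\pi\mathrm i}\oint_{|\zeta|=\varsigma^2/2}\{\zeta\bm I-\bm H(\bm X)\}^{-1}\dd\zeta
\]
then has rank one, and the resolvent on the contour has norm at most $4/\varsigma^2$. Differentiating under the integral bounds the first two derivatives of $\bm\Pi$. After reducing $r$, the same holds for $\bm C=\bm\Pi\bm b/\|\bm\Pi\bm b\|$ and $\nu=\langle\bm C,\bm H\bm C\rangle$.

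Computing the adjoint of $\cA_{\bm X}$ gives
\[
\{\bm H(\bm X)\bm C\}_i=\frac2N\sum_l\bm X_l^*(\bm X_l\bm c_i-\bm X_i\bm c_l).
\]
So the eigenvalue equation yields $\bm c_i=\cL(\bm X)\bm X_i$, provided the inverse in \eqref{eq:L} exists.

To bound this inverse, fix a unit vector $\bm v\in\R^K$. As $N\ge2$, there is $\bm x\in\R^N$ with $|\bm x|^2=N$ and $\bm x\perp\bm B^\top\bm v$. The matrix $\bm v\bm x^\top$ has norm one and is orthogonal to $\bm B$. Hence
\[
\varsigma^2\le\|\cA_{\bm T}(\bm v\bm x^\top)\|^2\le\frac4N\sum_l|\bm T_l\bm v|^2.
\]
After reducing $r$ once more, the matrix inverted in \eqref{eq:L} is at least $(\varsigma^2/8)\bm I$ on the ball. By Cauchy--Schwarz, the two averages in \eqref{eq:L} are bounded bilinear maps of $(\bm X,\bm X)$ and $(\bm X,\bm C)$. The bounds on $\cL$ follow.
\end{proof}

Let $\bm J_i=\nabla\pi(\bm b_i)=\|\bm B\|(\bm I-\bm p_i\bm 1^\top)/\gamma_i$. We have
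\begin{equation}\label{eq:dc}
\dd\bm c_i(\bm X)[\bm Y]=\cL(\bm X)\bm Y_i+\dd\cL(\bm X)[\bm Y]\,\bm X_i .
\end{equation}
Define $\bm\psi_i[\bm Y]=\bm J_i\,\dd\bm c_i(\bm T)[\bm Y]$ and $\bm\psi_{ig}=\bm\psi_i[\bm t_g]$. Then
\begin{equation}\label{eq:psi}
|\bm\psi_i[\bm Y]|\lesssim|\bm Y_i|+\|\bm Y\|.
\end{equation}

\begin{lemma}\label{lem:lin}
Uniformly in $i$ and $g$, we have $\E\bm\psi_{ig}=\bm 0$, $\E|\bm\psi_{ig}|^{2+\delta}\lesssim1$, and
\begin{gather}
\E\Big|\wh p_i-\bm p_i-\frac1G\sum_g\bm\psi_{ig}\Big|\lesssim\frac1G,\label{eq:lin}\\
\E\Big[1\{\varepsilon<r\}\Big(\frac1G\sum_g|\wh\psi_{ig}-\bm\psi_{ig}|^2\Big)^{1/2}\Big]\lesssim\frac1{\sqrt G}.\label{eq:rms}
\end{gather}
\end{lemma}

\begin{proof}
If $\cA_{\bm Y}\bm B=\bm 0$, then $\bm C(\bm T+t\bm Y)=\bm b$ for small $t$, so $\bm\psi_i[\bm Y]=\bm 0$. This applies to $\bm Y=\E\bm t_g$ and to $\bm Y=\bm T$. Hence $\E\bm\psi_{ig}=\bm 0$ and $G^{-1}\sum_g\bm\psi_{ig}=\bm\psi_i[\wh T-\bm T]$. The moment bound follows from \eqref{eq:psi}.

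Neither $\wh p_i$ nor $\wh\psi_{ig}$ depends on the sign of $\wh C$. On $\{\varepsilon<r\}$ we may thus take $\wh C=\bm C(\wh T)$. Lemma~\ref{lem:smooth} then gives
\[
|\wh c_i-\bm b_i|\lesssim\varepsilon_i,\qquad
\big|\wh c_i-\bm b_i-\dd\bm c_i(\bm T)[\wh T-\bm T]\big|\lesssim\varepsilon_i^2 .
\]
Let $r_1<r$ be a small constant. If $\varepsilon_i\le r_1$, then $i$ is regular, and a Taylor expansion of $\pi$ bounds the difference in \eqref{eq:lin} by a multiple of $\varepsilon_i^2$. If $\varepsilon_i>r_1$, that difference is at most $3+|\bm\psi_i[\wh T-\bm T]|\lesssim\varepsilon_i^2$. So \eqref{eq:eps} proves \eqref{eq:lin}.

Equation \eqref{eq:jack} is the formula for the derivative of a simple unit eigenvector. Hence $\wh\psi_{ig}=\wh J_i\,\dd\bm c_i(\wh T)[\bm t_g]$ on $\{\varepsilon<r\}$. On this event, \eqref{eq:dc} gives
\[
\big|\dd\bm c_i(\wh T)[\bm t_g]-\dd\bm c_i(\bm T)[\bm t_g]\big|\lesssim\varepsilon_i(|\bm t_{ig}|+\|\bm t_g\|).
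\]
Moreover, $|\wh J_i-\bm J_i|\lesssim\varepsilon_i$ if $\varepsilon_i\le r_1$, and $|\wh J_i|\lesssim\log G$ always. The random variable in \eqref{eq:rms} is therefore at most a multiple of
\[
\varepsilon_i\big(1+1\{\varepsilon_i>r_1\}\log G\big)\Big\{\frac1G\sum_g(|\bm t_{ig}|+\|\bm t_g\|)^2\Big\}^{1/2}.
\]
By Cauchy--Schwarz and \eqref{eq:eps}, its mean is $\lesssim G^{-1/2}+G^{-1/2-\delta/4}\log G\lesssim G^{-1/2}$.
\end{proof}

\begin{lemma}\label{lem:clt}
Let $\bm a$ be nonrandom with $\sum_i|\bm a_i|\lesssim1$. Put $\psi_g=\sum_i\bm a_i^\top\bm\psi_{ig}$ and $\sigma^2=G^{-1}\Var(\sum_g\psi_g)$. Then $\sigma\lesssim1$, $\widehat\sigma^2(\bm a)-\sigma^2\overset{p}{\to}0$, and
\[
\E\exp\Big(\frac{\mathrm it}{\sqrt G}\sum_g\psi_g\Big)-e^{-t^2\sigma^2/2}\to0 .
\]
The convergence is uniform over bounded $t$, over such $\bm a$, and over models with common constants and a common $o(\sqrt G)$ bound on $|\mathcal V^c|$.
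\end{lemma}

\begin{proof}
It suffices to argue along an arbitrary sequence of models, coefficients and values of $t$. Lemma~\ref{lem:sum} gives $\sigma\lesssim1$. The genes in $\mathcal V^c$ contribute $o(1)$ in $L^2$ to $G^{-1/2}\sum_g\psi_g$.

Pass to a subsequence on which $\sigma$ converges. If the limit is zero, the claim about the characteristic function follows from Chebyshev's inequality. Otherwise we use Theorem 2.7 of \citet{chen}. It concerns $n$ centered variables whose dependency graph has degrees at most $D\ge1$, whose sum has variance one, and whose $m$th absolute moments are at most $\theta^m$, where $2<m\le3$. It bounds the Kolmogorov distance from the sum to $\mathcal N(0,1)$ by $75D^{5(m-1)}n\theta^m$. For the standardized sum over $\mathcal V$, with $m=2+\delta$, this bound is $O(G^{-\delta/2})$.

Next consider $G^{-1}\sum_{g\sim g'}\psi_g\psi_{g'}$. Pairs that meet $\mathcal V^c$ contribute $O(|\mathcal V^c|/G)$ in $L^1$. The remaining sum has mean $G^{-1}\Var(\sum_{g\in\mathcal V}\psi_g)=\sigma^2+o(1)$. Its products have bounded moments of order $1+\delta/2$. They also have a dependency graph of bounded degree, in which two pairs are joined if they contain equal or adjacent genes. Color this graph and apply the von Bahr--Esseen inequality to each color. This shows that the sum differs from its mean by $o_p(1)$.

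Finally, the quadratic form $\sum_{g\sim g'}x_gx_{g'}$ has operator norm at most $s+1$, and $\mathbb P(\varepsilon\ge r)\to0$. So \eqref{eq:rms} allows us to replace $\psi_g$ by $\widehat\psi_g(\bm a)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The bias bound follows from \eqref{eq:lin}. By Lemmas~\ref{lem:lin} and \ref{lem:clt}, it remains to show $\sigma\gtrsim1$ for $\psi_g=\bm e_k^\top\bm\psi_{ig}$.

Write $\bm e_k^\top\bm\psi_i[\bm Y]=\sum_l\langle\bm W_l,\bm Y_l\rangle$ with $\bm W_l\in\mathbb S$. Then $\sum_g\psi_g$ equals $\sum_g\epsilon_{ig}\langle\bm W_i,\bm R_g\rangle$ plus a term that does not involve the errors of individual $i$. The two terms are uncorrelated, so Assumption~\ref{a:var} gives $\sigma^2\ge c_0|\bm W_i|^2$.

Take $\bm v=\bm e_k-\bm e_{k'}$ with $k'\ne k$. Let $\bm Y_i=\cS\bm v$, and $\bm Y_l=\bm 0$ for $l\ne i$. The kernel of $\cA_{\bm T+t\bm Y}$ contains the matrix obtained from $\bm B$ by replacing $\bm\beta_i$ with $\bm\beta_i+t\bm v$. Hence $\pi(\bm c_i(\bm T+t\bm Y))=\bm p_i+t\bm v/\gamma_i$ for small $t$. Differentiating gives $\langle\bm W_i,\cS\bm v\rangle=1/\gamma_i$, and so $|\bm W_i|\gtrsim1$.
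\end{proof}

\subsection{Proof of Theorem~\ref{thm:multi}}

We apply the preceding lemmas conditionally on $\bm B$, on the event $\{\kappa\ge\kappa_0\}$, whose probability tends to one. Put $\Delta^2=1/N+1/G$. Define $\bm a_i$ like $\wh a_i$, with $\bm\theta_0$ in place of $\wh\theta$, so that $|\bm a_i|\lesssim1/N$. Let $\psi_g$ and $\sigma=\sigma(\bm B)$ be as in Lemma~\ref{lem:clt}, and set them to zero if $\kappa<\kappa_0$.

\textbf{Step 1: expansion.}
By Lemmas~\ref{lem:sum} and \ref{lem:lin}, the left side of \eqref{eq:glm} at $\bm\theta_0$ is $O_p(\Delta)$. Its derivative $-\bm D(\bm\theta)$ is nonrandom and uniformly Lipschitz near $\bm\theta_0$, where it has a bounded inverse. By the inverse function theorem, a root exists with probability tending to one, and $\wh\theta-\bm\theta_0=O_p(\Delta)$. A Taylor expansion and \eqref{eq:lin} give
\begin{equation}\label{eq:exp}
\bm u^\top(\wh\theta-\bm\theta_0)=Z_1+Z_2+O_p(\Delta^2),\qquad
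Z_1=\sum_i\bm a_i^\top(\bm p_i-\E\bm p_i),\qquad Z_2=\frac1G\sum_g\psi_g .
\end{equation}
Assumption~\ref{a:glm} gives $v:=\Var(Z_1)\asymp1/N$. By Lyapunov's theorem, $Z_1/\sqrt v\overset{d}{\to}\mathcal N(0,1)$.

The $\wh p_i$ are bounded, $\|\wh P-\bm P\|=o_p(1)$, and $N\max_i|\wh a_i-\bm a_i|=O_p(\Delta)$. Together with Chebyshev's inequality, these give $\widehat v-v=o_p(1/N)$. With \eqref{eq:rms}, the last bound also gives
\begin{equation}\label{eq:rms2}
\frac1G\sum_g\{\widehat\psi_g(\wh a)-\psi_g\}^2=O_p(\Delta^2).
\end{equation}
As in Lemma~\ref{lem:clt}, it follows that $\widehat\sigma^2(\wh a)-\sigma^2(\bm B)\overset{p}{\to}0$.

\textbf{Step 2: separating the reference error.}
Write $\sum_i\bm a_i^\top\bm\psi_i[\bm Y]=\sum_l\langle\bm W_l,\bm Y_l\rangle$. By \eqref{eq:psi}, this is bounded by a multiple of $\|\bm Y\|$, so $\sum_l|\bm W_l|^2\lesssim1/N$.

Define $\Xi_g:\R^K\to\mathbb S$ by $\Xi_g\bm v=\lambda_g(\bm\mu_g^\top\bm v)\bm R_g$. These maps are independent of $\bm B$, and $\bm t_{lg}=\Xi_g\bm\beta_l+\epsilon_{lg}\bm R_g$. For a linear map $\Xi:\R^K\to\mathbb S$, write $\Xi\bm B=(\Xi\bm\beta_l)_l$. Define the $K\times K$ matrices
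\[
\bm\Phi_{\bm B}(\Xi)=\|\bm B\|\big\{\cL(\bm T)\Xi+\dd\cL(\bm T)[\Xi\bm B]\,\cS\big\},\qquad
\bm\Gamma_{\bm B}=\sum_i(\bm I-\bm 1\bm p_i^\top)\bm a_i\bm p_i^\top .
\]
They satisfy $|\bm\Phi_{\bm B}(\Xi)|\lesssim|\Xi|$ and $|\bm\Gamma_{\bm B}|\lesssim1$. By \eqref{eq:dc}, $\bm\psi_i[\Xi\bm B]=(\bm I-\bm p_i\bm 1^\top)\bm\Phi_{\bm B}(\Xi)\bm p_i$. Therefore
\begin{equation}\label{eq:split}
\psi_g=\operatorname{tr}\{\bm\Gamma_{\bm B}^\top\bm\Phi_{\bm B}(\Xi_g)\}+\sum_l\epsilon_{lg}\langle\bm W_l,\bm R_g\rangle .
\end{equation}
Given $\bm B$, the last sum is centered and has second moment $\lesssim1/N$, by independence across individuals. Also $\bm\Gamma_{\bm B}-\E\bm\Gamma_{\bm B}=O_p(N^{-1/2})$.

\textbf{Step 3: the conditional variance concentrates.}
Let $\bm B'$ be an independent copy of $\bm B$, with associated $\bm T'$ and $\cL'$. Put $\bm\Sigma=\bm B\bm B^\top/N$, and define $\bm\Sigma'$ likewise. Then $\bm\Sigma-\bm\Sigma'\overset{p}{\to}\bm 0$. For $N\ge K$, the polar decompositions of $\bm B$ and $\bm B'$ give an orthogonal $N\times N$ matrix $\bm O$ with
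\[
\|\bm B\bm O-\bm B'\|=|\bm\Sigma^{1/2}-\bm\Sigma'^{1/2}|\overset{p}{\to}0 .
\]
Let $\bm O$ act on tuples by $(\bm X\bm O)_l=\sum_iO_{il}\bm X_i$. Replacing $(\bm X,\bm C)$ by $(\bm X\bm O,\bm C\bm O)$ preserves $\|\cA_{\bm X}\bm C\|$, $\|\bm C\|$, and both averages in \eqref{eq:L}. When $\|\bm B\bm O-\bm B'\|$ is small, the sign conventions for the two eigenvectors agree, and so $\cL(\bm X)=\cL'(\bm X\bm O)$ for $\bm X$ near $\bm T$. The derivative bounds for $\cL'$ then yield
\[
|\bm\Phi_{\bm B}(\Xi)-\bm\Phi_{\bm B'}(\Xi)|\lesssim\|\bm B\bm O-\bm B'\|\,|\Xi| .
\]
The joint law of the $\Xi_g$ does not depend on $\bm B$. Hence \eqref{eq:split}, Lemma~\ref{lem:sum} and the triangle inequality for standard deviations give, with probability tending to one,
\[
|\sigma(\bm B)-\sigma(\bm B')|\lesssim\|\bm B\bm O-\bm B'\|+|\bm\Gamma_{\bm B}-\bm\Gamma_{\bm B'}|+N^{-1/2}.
\]
The right side is $o_p(1)$. Let $\bar\sigma$ be a median of $\sigma(\bm B)$, which may depend on $N$ and $G$. The symmetrization inequality gives $\sigma(\bm B)-\bar\sigma\overset{p}{\to}0$.

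\textbf{Step 4: cases (i) and (ii), and the last assertion.}
Put $V=v+\bar\sigma^2/G$. Steps 1 and 3 give $\widehat V-V=o_p(\Delta^2)$. The variable $Z_1$ is a function of $\bm B$, and $1/(\sqrt G\Delta)\le1$. Conditioning on $\bm B$, and using Lemma~\ref{lem:clt} and Step 3, we obtain
\[
\E e^{\mathrm it(Z_1+Z_2)/\Delta}
=\E\big[e^{\mathrm itZ_1/\Delta}\big]\,e^{-t^2\bar\sigma^2/(2G\Delta^2)}+o(1)
=e^{-t^2V/(2\Delta^2)}+o(1).
\]
In cases (i) and (ii) we have $V\asymp\Delta^2$, so the result follows from \eqref{eq:exp}.

In general, $V+\eta/G\asymp\Delta^2$. Every subsequential limit law of $\bm u^\top(\wh\theta-\bm\theta_0)/(\widehat V+\eta/G)^{1/2}$ is therefore centered normal with variance at most one. This proves the last assertion.

\textbf{Step 5: case (iii).}
Since $\bm A_0=\bm 0$ and $\sum_i\bm f_i=\bm 0$, the matrix $\bm D(\bm\theta_0)$ is block diagonal with respect to intercept and slopes. So $\bm a_i$ is a common linear function of $\bm f_i$, and $\sum_i\bm a_i=\bm 0$. The $\bm p_i$ share their first two moments, which gives $\E\bm\Gamma_{\bm B}=\bm 0$. This is the cancellation that \citet{xie} use under the global null.

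By \eqref{eq:split}, $\max_g\E(\psi_g^2\mid\bm B)=O_p(1/N)$. Lemma~\ref{lem:sum} then gives $Z_2=O_p((NG)^{-1/2})$, and \eqref{eq:rms2} gives $\widehat\sigma^2(\wh a)=O_p(\Delta^2)$. When $N=o(G^2)$, it follows that $Z_2+O_p(\Delta^2)=o_p(N^{-1/2})$ and $\widehat V/v\overset{p}{\to}1$. The result follows from \eqref{eq:exp}. \qed

\end{document}
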